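\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}
\newcommand{\Wd}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Active Detection of Two Communities Below the Threshold:\\ A Two-Thirds Law for the Label-Constrained SDP at Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kushnir and Mirabelli combined an active query rule, MEMC, with a label-constrained semidefinite program (SDP), and observed a super-linear fall in error below the detection threshold. We determine the rate of this phase and how far it can be improved. Our setting is the two-community stochastic block model with fixed signal-to-noise ratio $\lambda^2\in(0,1)$, average degree $d\to\infty$ with $d=o(n)$, and $\eps n$ queries for a small fixed $\eps$. Under \emph{every} adaptive query rule, MEMC included, the overlap of the rounded SDP with the truth is $\eps^{2/3}$ up to a factor $O(\log^{1/6}(1/\eps))$. The best overlap of any rule and any estimator is asymptotic to $\lambda\sqrt{2\eps/(\pi(1-\lambda^2))}$ as $\eps\to0$. Adding one quadratic penalty to the SDP attains this optimum, again under every rule.
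\end{abstract}

\section{Introduction}

When the signal-to-noise ratio (SNR) of a two-community stochastic block model (SBM) is below one, the graph alone does not allow a labeling better than chance \cite{MNS}. Revealing a positive fraction of the labels removes this barrier \cite{ZMZ,SS}. An active learner may also decide which labels to reveal. Such a learner has two parts: a rule that selects the queries, and an estimator that extends the answers to the other nodes.

Kushnir and Mirabelli \cite{KM} proposed both. Their estimator is the semidefinite relaxation of maximum likelihood, with the known labels imposed as constraints. Their rule, Maximal Expected Model Change (MEMC), picks the node whose answer is expected to move the fitted model the most. For SNR$<1$ they report an initial phase in which each query corrects many nodes, for MEMC and for random queries alike, and they attribute it to cascades of label flips. This raises two questions. How fast is that phase, and would a better rule or a better estimator make it faster?

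Earlier work does not answer them. Sheng and Strohmer \cite{SS} study the same SDP with random labels, and prove that its value detects the presence of communities once the revealed fraction is large enough. Without labels, Montanari and Sen \cite{MS} proved that the SDP nearly reaches the detection threshold at large degree, and the cavity calculations of \cite{JMR} predict that its accuracy is close to optimal. Inference from random labels is studied in \cite{KMS,ZMZ,DAM}. The query bounds of \cite{Gadde} concern exact recovery at diverging SNR, and those of \cite{Basu} concern queries that reveal edges. We know of no previous determination of the accuracy of the constrained SDP below the threshold, even for random labels.

We answer both questions for two communities, growing average degree and a small budget $\eps n$. This includes the logarithmic degree regime of \cite{KM}. The super-linear phase is real, and its exponent is $2/3$ whatever the query rule (Theorem \ref{thm:sdp}). The rule may inspect the whole graph, adapt to every answer and use unlimited computation. The optimal exponent is $1/2$, and a penalized SDP attains it with the optimal constant (Theorem \ref{thm:opt}). Thus, in this regime, the choice of queries changes the overlap by at most a logarithmic factor, while the choice of estimator changes it by a power of $\eps$.

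The main difficulty is that an adaptively chosen set of nodes depends on the graph in an arbitrary way, so cavity and local arguments do not apply directly. We instead prove estimates that hold for all query sets and all answers at once. Several tools are borrowed: the many-replica derivation of the TAP bound \cite{CPS}, the pinning lemma \cite{Mon,RT}, Schechtman's increment argument \cite{Sch}, and the passage from sparse graphs to Gaussian matrices of \cite{GV,MS}. The principle that approximate eigenvectors have Gaussian entries was proved for random regular graphs in \cite{BS}; we need quantitative versions for Gaussian matrices. For random labels, the constant in Theorem \ref{thm:opt} is the one given by linearizing the known message-passing recursion \cite{DAM}. What is new in that theorem is its validity for all adaptive rules and its attainment by a convex program.

\section{SBM and the Likelihood Matrix}

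\begin{definition}\label{def:sbm}
(SBM) The labels $\sigma\in\{\pm1\}^n$ are independent and uniform. Given $\sigma$, each pair $i<j$ is an edge independently, with probability $p=(d+\lambda\sqrt d)/n$ if $\sigma_i=\sigma_j$ and $q=(d-\lambda\sqrt d)/n$ otherwise. The adjacency matrix is $A$, and the SNR is $\lambda^2$.
\end{definition}

Throughout, $\lambda\in(0,1)$ and $\eps>0$ are fixed, while $n\to\infty$, $d\to\infty$ and $d=o(n)$. The symbol $o(1)$ and the phrase ``with high probability'' (w.h.p.) refer to this limit. We treat $k=\eps n$ as an integer and put
\[
\ell=\log(1/\eps),\qquad \alpha=\eps\ell,\qquad \gamma=(1-\lambda)^2/\lambda .
\]
Positive constants $c,C$ may depend on $\lambda$ but not on $\eps$, which is always taken small enough. For vectors in $\mathbb R^n$ we use normalized notation: $\ip uv=\frac1n\sum_iu_iv_i$, $\|u\|^2=\ip uu$ and $\|u\|_1=\frac1n\sum_i|u_i|$. The Euclidean norm $|\cdot|$ and the Frobenius norm $\|\cdot\|_F$ are not normalized.

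\begin{definition}
(Likelihood matrix \cite{KM}) For $i\ne j$, let $M_{ij}=\log\frac pq$ if $A_{ij}=1$ and $M_{ij}=\log\frac{1-p}{1-q}$ otherwise. Let $Y_{ij}=(A_{ij}-d/n)/\sqrt d$. We set both diagonals to zero.
\end{definition}

We have $M_{ij}=w(A_{ij}-\tau)$, where $w=\int_q^p\frac{dt}{t(1-t)}$ and $\tau$ is the mean of the density proportional to $\frac1{t(1-t)}$ on $[q,p]$. This density varies by a factor $1+O(d^{-1/2})$, so $\tau=d/n+O(1/n)$. Hence
\begin{equation}\label{eq:MY}
\frac{M_{ij}}{w\sqrt d}=Y_{ij}+O\Big(\frac1{n\sqrt d}\Big),\qquad w\sqrt d\to2\lambda .
\end{equation}

\section{Semi-Supervised Programs}

Let $L$ be the set of $k$ labeled nodes and $U$ its complement. A \emph{label vector} is any $y\in\{0,\pm1\}^n$ whose support $L$ has size $k$. The observed one has $y_i=\sigma_i$ on $L$. For two communities, the program of \cite{KM} is
\begin{equation}\label{eq:sdp}
\mathrm{SDP}:\quad \max\ \Tr(MX)\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=1,\quad X_{ij}=y_iy_j\ \ (i,j\in L).
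\end{equation}
The \emph{soft labels} are $x_i=X_{ij}y_j$, which do not depend on the choice of $j\in L$. The estimate is $\hat\sigma_i=\sign(x_i)$. This is the rounding of \cite{KM} once both labels occur in $L$, which happens w.h.p.\ (Remark \ref{rem:both}). We also study the convex program
\begin{equation}\label{eq:psdp}
\text{Penalized-SDP}:\quad \max\ \Tr(MX)-2(1-\lambda)^2\sum_ix_i^2,
\end{equation}
with the same constraints and rounding. In both programs, the choice of maximizer and of $\sign(0)$ is arbitrary, provided it does not use hidden labels.

\begin{definition}
(Energy) A matrix $V=(x,V_\perp)$ with $n$ rows is \emph{$y$-feasible} if its rows are unit vectors and its first column $x$ equals $y$ on $L$. For a symmetric matrix $H$ and any matrix $V$ with $n$ rows, let
\[
\En_H(V)=\tfrac1n\Tr\big((2I-H)VV^T\big).
\]
\end{definition}

The feasible points of \eqref{eq:sdp} are the matrices $VV^T$ with $V$ $y$-feasible, and $x$ is then the vector of soft labels. Note that $\En_H(V)=\En_H(x)+\En_H(V_\perp)$. By \eqref{eq:MY}, the solutions of the two programs minimize $\En_Y(V)$ and $\En_Y(V)+\gamma\|x\|^2$, respectively, up to $o(1)$.

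\section{Active Learning}

\begin{definition}
(Query rule) A query rule selects $k$ distinct nodes one at a time and is told the label of each. Every selection may depend on the graph, the parameters, all earlier answers and independent randomness. An \emph{estimator} maps the same data to $\hat\sigma\in\{\pm1\}^n$. Its \emph{overlap} is
\[
\ov(\hat\sigma)=\frac1n\sum_{i\in U}\sigma_i\hat\sigma_i .
\]
\end{definition}

If $\hat\sigma=y$ on $L$, the fraction of correct labels is $(1+\eps+\ov)/2$. Super-linear error reduction therefore means $\ov\gg\eps$. MEMC with its anchor steps is a query rule, and so are the Entropy and Random baselines of \cite{KM}. All three finish by solving and rounding \eqref{eq:sdp}.

\section{Sample Complexity Analysis}

\subsection{The unpenalized program}

\begin{theorem}\label{thm:sdp}
(Two-Thirds Law) For every $\lambda\in(0,1)$ there are $c,C,\eps_0>0$ with the following property. Fix $\eps\in(0,\eps_0)$, and let $d\to\infty$ with $d=o(n)$. Under any query rule with budget $\eps n$, the output of \eqref{eq:sdp} satisfies w.h.p.
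\[
c\,\eps^{2/3}\ell^{-1/6}\le\ov(\hat\sigma)\le C\,\eps^{2/3}\ell^{1/6}.
\]
\end{theorem}

\noindent\textbf{Proof sketch:} Think of $Y$ as a Gaussian matrix with spectrum $[-2,2]$. A multiple of $(2+\eta-Y)^{-1}y$ spreads the known labels along walks, with damping $\eta$, as in \cite{Zhou,KUK}. Under any rule, the posterior mean is close to this vector with $\eta=\gamma$, and has squared norm of order $\eps$. The SDP has no damping term. Up to logarithms, soft labels of squared norm $t\gg\eps$ have excess energy $\eps^2/t$, and completing them to unit vectors costs a further $t^2$. The balance is at $t\approx\eps^{2/3}$. The correlation $\ip x\sigma$ stays of order $\eps$, so almost all of $x$ is noise. We show that this noise is Gaussian, and rounding then gives overlap of order $\eps/\sqrt t=\eps^{2/3}$. The full proof is in the Appendix.

\medskip
In particular, at equal small budgets, the overlap of MEMC exceeds that of Random by a factor of at most $O(\ell^{1/3})$. For comparison, query at random and let each node take the majority label of its queried neighbors, as in \cite{SS}. By the central limit theorem, the expected overlap tends to $(1-\eps)\Pp(|N(0,1)|\le\lambda\sqrt\eps)$, which has order $\sqrt\eps$. For small $\eps$ this beats \eqref{eq:sdp} under every rule.

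\subsection{The optimal rate}

Let
\[
\ov_*=\lambda\sqrt{\frac{2\eps}{\pi(1-\lambda^2)}}.
\]

\begin{theorem}\label{thm:opt}
(Optimal Overlap) Under the assumptions of Theorem \ref{thm:sdp}, for any query rule:
\begin{enumerate}
\item every estimator satisfies $\ov(\hat\sigma)\le\ov_*+C\eps^{3/4}\sqrt\ell$ w.h.p.;
\item the output of \eqref{eq:psdp} satisfies $\ov(\hat\sigma)\ge\ov_*-C\eps^{3/4}\sqrt\ell$ w.h.p.
\end{enumerate}
\end{theorem}

Inverting the two theorems gives the sample complexity for a small target overlap $\beta$. With \eqref{eq:sdp}, the required fraction of queries is $\beta^{3/2}$ up to a factor $O(\log^{1/4}(1/\beta))$. The optimal fraction is asymptotic to $\pi(1-\lambda^2)\beta^2/(2\lambda^2)$, and \eqref{eq:psdp} attains it with random queries.

\subsection{Auxiliary results}

Given a symmetric matrix $H$, a label vector $y$ and a constant $K$, call $m\in[-1,1]^n$ \emph{admissible} if $m=y$ on $L$, $\|m\|^2\le K\sqrt\eps$, and
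\begin{equation}\label{eq:M}
\lambda\ip m{(2+\gamma-H)m}\le\eps+K\|m\|^4 .
\end{equation}
For a $y$-feasible $V$, consider the two conditions
\begin{align}
\En_H(V)&\le2\eps+K\eps\alpha^{1/3},\label{eq:S}\\
\En_H(V)+\gamma\|x\|^2&\le\eps+\eps/\lambda+K\eps\alpha^{1/2}.\label{eq:P}
\end{align}

The first lemma is the only place where the query rule enters. Let $\mathcal F$ consist of all the learner's data, together with $t$ further uniformly random nodes and their labels, where $t$ is uniform on $\{0,\dots,\lfloor\sqrt n\rfloor\}$.

\begin{lemma}\label{lem:post}
There is $K=K(\lambda)$ such that, under any query rule, w.h.p.\ $\|\Cov(\sigma\mid\mathcal F)\|_F=o(n)$ and $m=\E[\sigma\mid\mathcal F]$ is admissible for $H=Y$.
\end{lemma}

Let $W$ be a GOE matrix: symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it.

\begin{lemma}\label{lem:value}
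Let $H=W$. There is $K=K(\lambda)$ such that, for small $\eps$, w.h.p.\ every label vector has a feasible $V$ satisfying \eqref{eq:S} and a feasible $V$ satisfying \eqref{eq:P}.
\end{lemma}

\begin{lemma}\label{lem:geom}
Let $H=W$. For every $K$ there are $c,C,\eps_0>0$, depending on $\lambda$ and $K$, such that for $\eps<\eps_0$ the following holds w.h.p., simultaneously for all label vectors $y$, admissible $m$ and $y$-feasible $V$.
\begin{enumerate}
\item If \eqref{eq:S} holds, then $c\eps^{2/3}\ell^{-1/6}\le\ip{m-y}{\hat\sigma}\le C\eps^{2/3}\ell^{1/6}$ for every rounding $\hat\sigma$ of $x$.
\item If \eqref{eq:P} holds, then $\|x-m\|+\big|\,\|m-y\|_1-\ov_*\big|\le C\eps^{3/4}\sqrt\ell$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:transfer}
Lemmas \ref{lem:value} and \ref{lem:geom} also hold for $H=Y$, with different constants.
\end{lemma}

\subsection{Growing vs.\ constant degree}

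The degree may grow arbitrarily slowly. A diagonal argument therefore gives, for each $\lambda$, $\eps<\eps_0$ and $\delta>0$, a degree $d_0$ such that for every constant $d\ge d_0$ the bounds of both theorems hold with probability at least $1-\delta$ for large $n$. We make no claim when $d$ is fixed first and $\eps\to0$, when SNR$\ge1$, or for more than two communities. We also do not know whether the logarithms in Theorem \ref{thm:sdp} are needed. The theorems leave room for the advantage of MEMC over Random that \cite{KM} measures at moderate budgets.

\appendix
\section{Proofs}

We first record two facts, following \cite{GV,MS}. Let $Y'=W+\lambda\sigma\sigma^T/n$, and let $H$ be $Y$, $Y'$ or $W$. Bernstein's inequality and a union bound give $\max_{u,v\in\{\pm1\}^n}u^THv\le Cn$ w.h.p. By Grothendieck's inequality, for all vectors $u_i,v_j$ in any Hilbert space,
\begin{equation}\label{eq:groth}
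\Big|\frac1n\sum_{i,j}H_{ij}\,u_i\cdot v_j\Big|\le C\max_i|u_i|\max_j|v_j| .
\end{equation}

\noindent\emph{Rank reduction.} On this event, any feasible $V$ can be replaced by a feasible matrix with $R+1$ columns, the same $x$, and energy larger by at most $C/\sqrt R$. To see this, write the rows of $V_\perp$ as $r_iu_i$ with $|u_i|=1$. Replace them by $r_i\Gamma u_i/|\Gamma u_i|$, where $\Gamma$ is a standard Gaussian matrix with $R$ rows. In the Hilbert space $L^2(\Gamma;\mathbb R^R)$, the vectors $\Gamma u_i/\sqrt R$ have the same Gram matrix as the $u_i$, and lie within $\sqrt{2/R}$ of $\Gamma u_i/|\Gamma u_i|$. So \eqref{eq:groth} bounds the expected change in energy, and some $\Gamma$ does at least as well.

\subsection{Theorems \ref{thm:sdp} and \ref{thm:opt}}

\begin{proof}
Let $m=\E[\sigma\mid\mathcal F]$. Any estimator is $\mathcal F$-measurable. Given $\mathcal F$, its overlap has mean $\ip{m-y}{\hat\sigma}$ and variance at most $\|\Cov(\sigma\mid\mathcal F)\|_F/n$. By Lemma \ref{lem:post}, w.h.p.\ $m$ is admissible and
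\[
\ov(\hat\sigma)=\ip{m-y}{\hat\sigma}+o(1).
\]
By Lemmas \ref{lem:value} and \ref{lem:transfer}, the solutions of \eqref{eq:sdp} and \eqref{eq:psdp} satisfy \eqref{eq:S} and \eqref{eq:P}, respectively, for $H=Y$ and some $K=K(\lambda)$. Part 1 of Lemma \ref{lem:geom}, for $H=Y$, now gives Theorem \ref{thm:sdp}.

Every estimator has $\ip{m-y}{\hat\sigma}\le\|m-y\|_1$. Also $|m_i|-m_i\sign(x_i)\le2|m_i-x_i|$, so a rounding of $x$ has $\ip{m-y}{\hat\sigma}\ge\|m-y\|_1-2\|x-m\|$. Part 2 of Lemma \ref{lem:geom}, applied to the solution of \eqref{eq:psdp}, gives both parts of Theorem \ref{thm:opt}.
\end{proof}

\subsection{Lemma \ref{lem:post}}

\begin{proof}
The pinning lemma \cite{Mon,RT} states that, for any law on $\{\pm1\}^n$, conditioning on $t$ random coordinates with $t$ uniform on $\{0,\dots,t_0\}$ gives $\E\|\Cov\|_F^2\le Cn^2/t_0$. Applied to the learner's posterior, it proves the first claim.

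Let $\Pp_0$ be the law of $G(n,d/n)$ and $\Lambda(\sigma)=\Pp(A\mid\sigma)/\Pp_0(A)$. Fix the learner's randomness and the extra nodes. Given $A$, the possible answers partition $\{\pm1\}^n$ into at most $2^{k+t}$ cells. For a cell $\mathcal C$ let $Z_{\mathcal C}=2^{-n}\sum_{\sigma'\in\mathcal C}\Lambda(\sigma')$. The pair $(A,\mathcal C)$ is observed with probability $\Pp_0(A)Z_{\mathcal C}$. Hence the observed cell satisfies
\begin{equation}\label{eq:cell}
Z_{\mathcal C}\ge2^{-k-t}/n
\end{equation}
with probability at least $1-1/n$. The posterior given $\mathcal F$ is $\nu=2^{-n}\Lambda\mathbf 1_{\mathcal C}/Z_{\mathcal C}$.

\emph{The norm of $m$.} For two labelings $\sigma^1,\sigma^2$,
\[
\E_0\,\Lambda(\sigma^1)\Lambda(\sigma^2)=\prod_{i<j}\Big(1+\frac{\lambda^2\sigma^1_i\sigma^1_j\sigma^2_i\sigma^2_j}{n-d}\Big)\le e^{\lambda^2n\ip{\sigma^1}{\sigma^2}^2/2+o(n)}.
\]
Summing over cells and using Hoeffding's inequality, for fixed $s>0$ we obtain
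\begin{equation}\label{eq:two}
\E\Big[Z_{\mathcal C}\ \nu^{\otimes2}\big(|\ip{\sigma^1}{\sigma^2}|\ge s\big)\Big]\le e^{-(1-\lambda^2)s^2n/2+o(n)}.
\end{equation}
Take $s^2=2\eps/(1-\lambda^2)$. Since $\log2<1$, \eqref{eq:cell} and Markov's inequality show that the $\nu^{\otimes2}$-probability in \eqref{eq:two} is $o(1)$ w.h.p. Thus $\|m\|^2=\nu^{\otimes2}\ip{\sigma^1}{\sigma^2}\le s+o(1)$.

\emph{Entropy.} For the true labels, $\log\Lambda(\sigma)$ and $n\ip\sigma{Y\sigma}$ are sums of independent terms given $\sigma$. Their means are $\lambda^2n/4+o(n)$ and $\lambda n+o(n)$, and their variances are $O(n)$. Taking conditional expectations, w.h.p.
\[
\nu(\log\Lambda)=\lambda^2n/4+o(n),\qquad\nu\ip\sigma{Y\sigma}=\lambda+o(1).
\]
With \eqref{eq:cell}, the relative entropy of $\nu$ to the uniform law is at most $k\log2+\lambda^2n/4+o(n)$.

Fix $\delta$ with $1/\delta$ an integer, and round $m$ toward zero to $\tilde m\in(\delta\mathbb Z)^n$. Let $\pi_u$ be the product law on $\{\pm1\}^n$ with mean $u$. The quantity $\nu\log(1+\tilde m_i\sigma_i)$ equals $\log2$ on $L$. Elsewhere it is at least $\pi_{\tilde m}\log(1+\tilde m_i\sigma_i)\ge\tilde m_i^2/2$. Therefore
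\begin{equation}\label{eq:KL}
\tfrac1n\mathrm{KL}(\nu\,\|\,\pi_{\tilde m})\le\tfrac14\lambda^2-\tfrac12(\|\tilde m\|^2-\eps)+o(1).
\end{equation}

\emph{Replicas.} Let $R=\delta^{-2}$. For a grid point $u\in(\delta\mathbb Z\cap[-1,1])^n$ and labelings $\sigma^1,\dots,\sigma^R$, put
\[
B=\sum_{a\le R}(\sigma^a-u)(\sigma^a-u)^T,\qquad S_u=\frac\lambda2\Tr(YB)-\frac{\lambda^2}{4n}\|B\|_F^2 .
\]
Under $\Pp_0$, the entries of $Y$ are centered, have variance at most $1/n$, and are bounded by $d^{-1/2}$. Hence $\E_0e^{S_u}\le e^{o(n)}$ uniformly, and $\Xi=\sum_u\pi_u^{\otimes R}(e^{S_u})$ has $\E_0\Xi\le(3/\delta)^ne^{o(n)}$. For any $z$,
\[
\Pp(\Xi>z)\le\Pp(\Lambda(\sigma)>e^n)+e^n\Pp_0(\Xi>z).
\]
So $\log\Xi\le n(\log(3/\delta)+2)$ w.h.p.\ under $\Pp$. The Gibbs variational inequality gives
\begin{equation}\label{eq:DV}
\frac{\nu^{\otimes R}(S_{\tilde m})}{Rn}\le\frac1n\mathrm{KL}(\nu\,\|\,\pi_{\tilde m})+\delta^2(\log(3/\delta)+2).
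\end{equation}
For $u=\tilde m$, \eqref{eq:groth} and the covariance bound yield
\begin{align*}
\frac{\nu^{\otimes R}\Tr(YB)}{Rn}&=\lambda-\ip m{Ym}+O(\delta)+o(1),\\
\frac{\nu^{\otimes R}\|B\|_F^2}{Rn^2}&=\nu\|\sigma-\tilde m\|^4+\frac{R-1}{n^2}\big\|\Cov(\sigma\mid\mathcal F)+(m-\tilde m)(m-\tilde m)^T\big\|_F^2\\
&=(1-\|m\|^2)^2+O(\delta)+o(1).
\end{align*}
Insert these and \eqref{eq:KL} into \eqref{eq:DV} and rearrange:
\[
(1+\lambda^2)\|m\|^2-\lambda\ip m{Ym}\le\eps+\tfrac12\lambda^2\|m\|^4+O(\delta)+o(1).
\]
Since $1+\lambda^2=\lambda(2+\gamma)$ and $\|m\|^2\ge\eps$, a small enough fixed $\delta$ gives \eqref{eq:M}.
\end{proof}

\begin{remark}\label{rem:both}
With $k=t=0$, \eqref{eq:two} gives $\|\E[\sigma\sigma^T\mid A]\|_F=o(n)$ w.h.p. So a set of $\eps n$ nodes chosen from the graph alone meets both communities w.h.p. Apply this to the sets that a rule would query if all answers were $+1$, or all were $-1$. It follows that both labels occur in $L$ w.h.p.
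\end{remark}

\subsection{Four estimates for the GOE}

In this subsection and the next two, $\En=\En_W$. We use $\|W\|_{\rm op}\le2+o(1)$ and the semicircle law. For $0<\eta\le\gamma$ let $G_\eta=(2+\eta-W)^{-1}$. Then $\frac1n\Tr G_\eta\to s(\eta)$ and $\frac1n\Tr G_\eta^2\to s_2(\eta)$, where
\[
s+\frac1s=2+\eta,\qquad s=1-\sqrt\eta+O(\eta),\qquad s_2=\frac{s^2}{1-s^2}\le\frac C{\sqrt\eta},\qquad s(\gamma)=\lambda .
\]
For a label vector $y$, put $s_y(\eta)=\ip y{G_\eta y}/\eps$ and $h_\eta=G_\eta y/s_y(\eta)$. Then $h_\eta-y\perp y$, and every $x$ with $\ip xy=\eps$ satisfies
\begin{equation}\label{eq:square}
\En(x)+\eta\|x\|^2=\frac\eps{s_y(\eta)}+\ip{x-h_\eta}{G_\eta^{-1}(x-h_\eta)} .
\end{equation}
Let $\eta_0=\alpha^{2/3}$. We write $\law(V)$ for the empirical law of the rows of $V$, and $\Wd$ for the quadratic Wasserstein distance. Union bounds will use $\binom nk9^k\le e^{2\alpha n}$.

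\begin{lemma}\label{lem:rip}
Fix $\eta\in[\eta_0,\gamma]$ and let $\Delta_\eta=C\sqrt\alpha\,\eta^{-1/4}$. W.h.p., for all sets $L$ of size $k$,
\[
\|(G_\eta)_{LL}-s(\eta)I\|_{\rm op}\le\Delta_\eta,\qquad\|(G_\eta^2)_{LL}-s_2(\eta)I\|_{\rm op}\le\Delta_\eta/\eta .
\]
\end{lemma}

\begin{proof}
Condition on the eigenvalues of $W$. Let $J$ be $G_\eta$ or $G_\eta^2$, with eigenvalues $J_i$. For a fixed unit vector $v$, $\ip v{Jv}$ has the law of $\sum J_ig_i^2/\sum g_i^2$ with $g$ standard Gaussian. By Bernstein's inequality, except with probability $O(e^{-3\alpha n})$, it differs from $\frac1n\Tr J$ by at most
\[
C\Big(\sqrt{\tfrac\alpha n\Tr J^2}+\alpha\|J\|_{\rm op}\Big).
\]
Take a union bound over $L$ and over a $1/4$-net of unit vectors supported on $L$. The claim follows from $\|G_\eta\|_{\rm op}\le2/\eta$, $\frac1n\Tr G_\eta^2\le C/\sqrt\eta$ and $\alpha/\eta\le\sqrt\alpha\,\eta^{-1/4}$.
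\end{proof}

In particular, for every $y$ we have $\|h_\eta\|^2\le C\eps/\sqrt\eta$ and
\begin{equation}\label{eq:sy}
s_y(\eta_0)=1+O(\alpha^{1/3}),\quad s_y(\gamma)=\lambda+O(\sqrt\alpha),\quad\|h_\gamma-y\|^2=\eps\Big(\frac{\lambda^2}{1-\lambda^2}+O(\sqrt\alpha)\Big).
\end{equation}

Let $\zeta_\eta=(h_\eta-y)/\|h_\eta-y\|$, and let $\Pi$ be the orthogonal projection onto $\{y,\zeta_\gamma\}^\perp$.

\begin{lemma}\label{lem:rot}
W.h.p.\ the following hold for all $y$. First, $\Wd(\law(\zeta_\eta),N(0,1))\le C\sqrt\alpha$ for $\eta\in\{\eta_0,\gamma\}$. Second, every $x$ with
\begin{equation}\label{eq:ell}
\ip{x-h_{\eta_0}}{G_{\eta_0}^{-1}(x-h_{\eta_0})}\le\eps^{4/3}\ell^2,\qquad\|\Pi x\|^2\ge\eps^{2/3}/\ell
\end{equation}
satisfies $\Wd\big(\law(\zeta_\gamma,\Pi x/\|\Pi x\|),N(0,I_2)\big)\le C\eps^{1/3}\ell^{3/2}$.
\end{lemma}

\begin{proof}
Condition on eigenvalues for which $\|W\|_{\rm op}\le2+\eta_0/2$ and $\frac1n\Tr G_{\eta_0}\le2$. It suffices to bound the failure probability for a fixed $y$ by $O(e^{-3\alpha n})$.

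Let $\mathcal T$ be the set of vectors $\Pi x/\|\Pi x\|$ with $x$ as in \eqref{eq:ell}, and let $O$ be a uniform rotation fixing $y$. Replacing $W$ by $OWO^T$ preserves its law and maps $\zeta_\eta,\mathcal T$ to $O\zeta_\eta,O\mathcal T$. So we fix $W$ and use only the randomness of $O$.

For orthonormal $u,v\perp y$, the function $O\mapsto\Wd(\law(Ou,Ov),N(0,I_2))$ is $2$-Lipschitz. Its mean is $o(1)$, because Gram--Schmidt produces $(Ou,Ov)$ from two Gaussian vectors while moving them by $o(1)$. By concentration on the rotation group, it is at most $C\sqrt\alpha$ except with probability $O(e^{-3\alpha n})$. This proves the first claim. It also bounds
\[
D_v=\Wd\big(\law(O\zeta_\gamma,Ov),N(0,I_2)\big)
\]
at one point $v\in\mathcal T$.

For the increments we follow \cite{Sch}. Given $v,v'\in\mathcal T$, condition on $O\zeta_\gamma$ and $O(v+v')$. Since $v-v'\perp v+v'$, the vector $O(v-v')$ is uniform on a sphere of radius $\|v-v'\|$ in a space of dimension at least $n-3$. The difference $D_v-D_{v'}$ is an odd $1$-Lipschitz function of this vector. It is therefore subgaussian with parameter $C\|v-v'\|/\sqrt n$. For such a process on a set of unit vectors, Talagrand's comparison theorem (see \cite{LMPV}) gives
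\[
\sup_{v,v'\in\mathcal T}|D_v-D_{v'}|\le C\Big(\E\sup_{v\in\mathcal T}\ip gv+\frac z{\sqrt n}\Big)
\]
with probability at least $1-2e^{-z^2}$, where $g$ is standard Gaussian in $\mathbb R^n$. Write $x=h_{\eta_0}+(x-h_{\eta_0})$. The first term contributes $o(1)$ to the expectation. For the second, Cauchy--Schwarz and \eqref{eq:ell} give
\[
\E\sup_{v\in\mathcal T}\ip gv\le\eps^{-1/3}\ell^{1/2}\cdot\eps^{2/3}\ell\cdot\big(\tfrac1n\Tr G_{\eta_0}\big)^{1/2}+o(1).
\]
Taking $z^2=3\alpha n$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:sf}
Fix $R$. W.h.p., for all $y$ and all $y$-feasible $V$ with $R+1$ columns, $f=\|V^TV/n\|_F$ satisfies
\[
\En(V)\ge2\eps+cf^2-C\eps^{4/3}\ell^{2/3},\qquad\En(V_\perp)\ge\eps-C\eps\ell f .
\]
The constants do not depend on $R$.
\end{lemma}

\begin{proof}
We first show that w.h.p., for all $V$ with a fixed number of columns and rows in the unit ball,
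\begin{equation}\label{eq:sf}
\En(V)\ge\Wd(\law(V),N(0,Q))^2-o(1),\qquad Q=V^TV/n .
\end{equation}
Let $\Gamma$ be a standard Gaussian matrix of the same shape as $V$. The Araki--Yamagami inequality \cite{AY} states that $\|(B^TB)^{1/2}-(B'^TB')^{1/2}\|_F^2\le2\|B-B'\|_F^2$. For $B=Q^{1/2}V^T$ we have $(B^TB)^{1/2}=VV^T/\sqrt n$. Thus the increments of $\Tr(WVV^T)$ have variance at most those of $2\Tr(\Gamma^TVQ^{1/2})$.

Divide both processes by $n$ and add the deterministic term $\Wd(\law(V),N(0,Q))^2-2\Tr Q$. By the Sudakov--Fernique inequality for processes with equal means \cite[Theorem 2.2.3]{AT}, the first has the smaller expected supremum. In terms of the rows $v_i,\Gamma_i$,
\[
\tfrac2n\Tr(\Gamma^TVQ^{1/2})=\Tr Q+\tfrac1n\sum_i|Q^{1/2}\Gamma_i|^2-\tfrac1n\sum_i|v_i-Q^{1/2}\Gamma_i|^2 .
\]
Since $\Wd(\law(\Gamma),N(0,I))\to0$ in $L^2$, the second expected supremum is at most $o(1)$. Gaussian concentration now gives \eqref{eq:sf}.

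Let $V$ be feasible, so that $\Tr Q=1$ and $\eps\le\|x\|^2\le f\le1$. Couple a uniform row $v_i$ with $Z\sim N(0,Q)$ in any way. The event $\{i\in L\}$ has probability $\eps$. The variable $T=|Z|^2-1$ is centered, has variance $2f^2$, and is subexponential with parameter $Cf$. The first coordinate $Z_1$ has variance at most $f$. Hence
\[
\E[|T|;i\in L]\le C\eps\ell f,\qquad\E[|Z_1|;i\in L]\le C\eps\sqrt{\ell f},\qquad\Pp(|T|\ge f)\ge c,
\]
the last by Paley--Zygmund. If $i\in L$, then $|v_i-Z|^2\ge2+T-2|Z_1|$. If $i\notin L$ and $|T|\ge f$, then $|v_i-Z|\ge\big||Z|-1\big|\ge f/3$. So
\[
\E|v_i-Z|^2\ge2\eps+cf^2-C\eps(\ell f+\sqrt{\ell f}),
\]
and Young's inequality gives the first claim. For the second, apply \eqref{eq:sf} to $V_\perp$, whose rows vanish on $L$. The same tail bound shows that any coupling costs at least $\eps(1-\|x\|^2)-C\eps\ell f$.
\end{proof}

\begin{lemma}\label{lem:complete}
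W.h.p., for every $y$, every $x\in[-1,1]^n$ that equals $y$ on $L$ has a feasible completion $(x,V_\perp)$ with
\[
\En(V_\perp)\le\eps+\frac2n\sum_{i\in U}x_i^4+o(1).
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$, a set $U$ of size $N=(1-\eps)n$, and $r\in(\delta\mathbb Z\cap[0,1])^U$ with average $\bar r$. Let $\Psi(U,r)$ be the maximum of $\frac1n\Tr(WX)$ over $X\succeq0$ supported on $U\times U$, with $X_{ii}\le r_i^2$ and $\|X\|_F\le\sqrt n/\delta$.

As in \cite{MS}, let $P$ project onto the top $\lceil\delta N\rceil$ eigenvectors of $W_{UU}$, and put $X_0=P/\max_iP_{ii}$. The projection is uniformly distributed, so $\max_iP_{ii}=\delta+o(1)$ w.h.p. By the semicircle law,
\[
\E\Tr(W_{UU}X_0)\ge N(2\sqrt{1-\eps}-\omega_\delta)
\]
for large $n$, where $\omega_\delta\to0$ as $\delta\to0$. The matrix with entries $r_ir_j(X_0)_{ij}$ is allowed in $\Psi$. By exchangeability, $\E[W_{ij}(X_0)_{ij}]$ is the same for all $i\ne j$ in $U$. Therefore
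\[
\E\Psi(U,r)\ge2(1-\eps)^{3/2}\bar r^2-\omega_\delta-o(1).
\]
As a function of the standardized entries of $W$, $\Psi$ is $\sqrt2/(\delta n)$-Lipschitz. It falls $\delta$ below its mean with probability at most $e^{-\delta^4n^2/4}$. This permits a union bound over the $e^{O(n)}$ pairs $(U,r)$.

Now take $r_i=\sqrt{1-x_i^2}$, round it down to the grid, and add a nonnegative diagonal matrix to the maximizer so that its diagonal becomes $r_i^2$. The addition changes the value by $o(1)$. Letting $\delta\to0$ slowly and factoring the matrix gives
\[
\En(V_\perp)\le2(1-\eps)(1-\sqrt{1-\eps})\bar r^2+\frac2n\sum_{i\in U}(r_i-\bar r)^2+o(1).
\]
The first term is at most $\eps$. For the second, $\sum_U(r_i-\bar r)^2\le\sum_U(1-r_i)^2\le\sum_Ux_i^4$.
\end{proof}

\subsection{Lemma \ref{lem:value}}

\begin{proof}
Let $\eta\in\{\eta_0,\gamma\}$, $h=h_\eta$ and $b=2\sqrt\ell\,\|h-y\|<1$. Define $x=y$ on $L$. On $U$, let $x$ be $h$ clipped to $[-b,b]$.

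On $L$, the difference $h-y=(G_\eta-s_y(\eta))y/s_y(\eta)$ has norm at most $C\Delta_\eta\sqrt\eps$, by Lemma \ref{lem:rip}. On $U$, the first part of Lemma \ref{lem:rot} and the Gaussian tail show that clipping moves $h$ by at most $C\sqrt\alpha\,\|h\|$. Using $\|h\|^2\le C\eps/\sqrt\eta$, we get
\[
\|x-h\|^2\le\frac{C\eps\alpha}{\sqrt\eta},\qquad\frac1n\sum_{i\in U}x_i^4\le b^2\|h\|^2\le\frac{C\eps\alpha}\eta .
\]
Complete $x$ by Lemma \ref{lem:complete}. Identity \eqref{eq:square} gives
\[
\En(V)+\eta\|x\|^2\le\frac\eps{s_y(\eta)}+\eps+\frac{C\eps\alpha}\eta .
\]
By \eqref{eq:sy}, the choice $\eta=\eta_0$ gives \eqref{eq:S}, and $\eta=\gamma$ gives \eqref{eq:P}.
\end{proof}

\subsection{Lemma \ref{lem:geom}}

\begin{proof}
Constants may now depend on $K$. By rank reduction, at the cost of increasing $K$ by one, we may assume that $V$ has $R+1$ columns with $R=R(\eps)$. Let $f$ be as in Lemma \ref{lem:sf}.

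\emph{Step 1: locating $m$.} By \eqref{eq:M}, \eqref{eq:square}, \eqref{eq:sy} and $G_\gamma^{-1}\succeq\gamma I/2$,
\[
\|m-h_\gamma\|^2\le C(\eps\sqrt\alpha+\|m\|^4).
\]
Since $\|m\|^4\le K^2\eps$, this first gives $\|m\|^2\le C\eps$. Substituting back,
\begin{equation}\label{eq:mh}
\|m-h_\gamma\|\le C\eps^{3/4}\ell^{1/4}.
\end{equation}

\emph{Step 2: part 2.} Assume \eqref{eq:P}. Lemma \ref{lem:sf} gives $f\le C\sqrt\eps$, and then $\En(V_\perp)\ge\eps-C\eps^{3/2}\ell$. So $\En(x)+\gamma\|x\|^2\le\eps/\lambda+C\eps^{3/2}\ell$, and \eqref{eq:square} yields $\|x-h_\gamma\|^2\le C\eps^{3/2}\ell$. By Lemma \ref{lem:rot} and \eqref{eq:sy},
\[
\|h_\gamma-y\|_1=\big(\sqrt{2/\pi}+O(\sqrt\alpha)\big)\|h_\gamma-y\|=\ov_*+O(\eps\sqrt\ell).
\]
Together with \eqref{eq:mh}, these prove part 2. From now on assume \eqref{eq:S}.

\emph{Step 3: the norm of $x$.} Lemma \ref{lem:sf} gives $\|x\|^2\le f\le C\eps^{2/3}\ell^{1/3}$, and hence
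\begin{equation}\label{eq:Ex}
\En(x)=\En(V)-\En(V_\perp)\le\eps+C\eps\alpha^{1/3}.
\end{equation}
Let $\eta_1=K_1\eta_0$ for a large constant $K_1$. By Lemma \ref{lem:rip},
\[
1/s_y(\eta_1)\ge2-s_y(\eta_1)\ge1+\big(\tfrac12\sqrt{K_1}-C\big)\alpha^{1/3},
\]
with $C$ independent of $K_1$. For $K_1$ large enough, \eqref{eq:square} and \eqref{eq:Ex} give $\eta_1\|x\|^2\ge\eps\alpha^{1/3}$. Since $\|x-y\|^2=\|x\|^2-\eps$, we conclude that
\begin{equation}\label{eq:norm}
c\,\eps^{2/3}\ell^{-1/3}\le\|x-y\|^2\le C\eps^{2/3}\ell^{1/3}.
\end{equation}
Using \eqref{eq:square} at $\eta_0$ instead, with \eqref{eq:sy} and \eqref{eq:Ex},
\begin{equation}\label{eq:excess}
\ip{x-h_{\eta_0}}{G_{\eta_0}^{-1}(x-h_{\eta_0})}\le C\eps\alpha^{1/3}+\eta_0\|x\|^2\le C\eps^{4/3}\ell .
\end{equation}

\emph{Step 4: the signal in $x$.} The resolvent identity and \eqref{eq:sy} give
\[
\ip{h_\gamma}{h_{\eta_0}}=\eps\,\frac{s_y(\eta_0)-s_y(\gamma)}{(\gamma-\eta_0)\,s_y(\eta_0)\,s_y(\gamma)}=\eps\Big(\frac1{1-\lambda}+O(\alpha^{1/3})\Big).
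\]
The resolvents commute and $\|G_\gamma\|_{\rm op}\le C$, so $\ip{h_\gamma}{G_{\eta_0}h_\gamma}\le C\ip y{G_{\eta_0}y}\le C\eps$. By Cauchy--Schwarz and \eqref{eq:excess}, $|\ip{h_\gamma}{x-h_{\eta_0}}|\le C\eps^{7/6}\sqrt\ell$. Subtracting $\ip yx=\eps$,
\begin{equation}\label{eq:signal}
\ip{h_\gamma-y}x=\frac{\lambda\eps}{1-\lambda}+O(\eps^{7/6}\sqrt\ell).
\end{equation}

\emph{Step 5: rounding.} Write $\zeta=\zeta_\gamma$, so that $x-y=\Pi x+\ip\zeta x\zeta$. By \eqref{eq:sy} and \eqref{eq:signal}, $|\ip\zeta x|\le C\sqrt\eps$. Together with \eqref{eq:norm} and \eqref{eq:excess}, this verifies \eqref{eq:ell}. It also shows that $\kappa=\ip\zeta x/\|\Pi x\|$ has $|\kappa|\le1$.

Put $v=\Pi x/\|\Pi x\|$. By Lemma \ref{lem:rot}, for a uniform node $i$ we can couple $(\zeta_i,v_i)$ with a standard Gaussian pair $(g_1,g_2)$ at $L^2$ distance at most $\theta=C\eps^{1/3}\ell^{3/2}$. The vector $v+\kappa\zeta$ is a positive multiple of $x-y$, so $\hat\sigma_i=\sign(v_i+\kappa\zeta_i)$ wherever this entry is nonzero. Thus $\hat\sigma_i\ne\sign(g_2+\kappa g_1)$ requires
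\[
|g_2+\kappa g_1|\le\theta^{2/3}\quad\text{or}\quad|(v_i-g_2)+\kappa(\zeta_i-g_1)|\ge\theta^{2/3}.
\]
This event has probability $O(\theta^{2/3})$, so the integral of $|g_1|$ over it is $O(\theta^{2/3}\sqrt\ell)$. Moreover $\E|\zeta_i-g_1|\le\theta$, and
\[
\E[g_1\sign(g_2+\kappa g_1)]=\sqrt{\frac2\pi}\,\frac\kappa{\sqrt{1+\kappa^2}}=\sqrt{\frac2\pi}\,\frac{\ip\zeta x}{\|x-y\|}.
\]
Hence $\ip\zeta{\hat\sigma}$ equals the last expression up to $O(\eps^{2/9}\ell^{3/2})$. Multiply by $\|h_\gamma-y\|=O(\sqrt\eps)$ and use \eqref{eq:mh}, \eqref{eq:norm} and \eqref{eq:signal}:
\[
\ip{m-y}{\hat\sigma}=\sqrt{\frac2\pi}\,\frac{\lambda\eps}{(1-\lambda)\|x-y\|}+O(\eps^{13/18}\ell^{3/2}).
\]
Since $13/18>2/3$, part 1 follows from \eqref{eq:norm}.
\end{proof}

\subsection{Lemma \ref{lem:transfer}}

\begin{proof}
Choose $R=R(\eps)$ so that rank reduction costs at most $\eps\sqrt\alpha$, and restrict to matrices $V$ with $R+1$ columns. We treat \eqref{eq:S}; the argument for \eqref{eq:P} is identical.

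For Lemma \ref{lem:value}, let $F_1(H)=\max_y\min_V\En_H(V)$, with $V$ ranging over $y$-feasible matrices.

For Lemma \ref{lem:geom} with a given $K$, take the constants that the GOE statement supplies for $K+2$. Call $(y,m,V)$ \emph{bad} if it meets all hypotheses that do not involve $H$ and violates the conclusion. Badness does not depend on $H$, and we may assume that bad triples exist. Let $F_2(H)$ be the supremum, over bad triples, of the smaller of the slacks (right side minus left side) in \eqref{eq:M} and \eqref{eq:S} with constant $K+2$. Then $F_2(W)\le0$ w.h.p. On the other hand, a counterexample for $Y$ with constant $K$ would give $F_2(Y)\ge\eps^2$ after rank reduction.

It thus suffices to show, for $F\in\{F_1,F_2\}$ and constants $z<z'$, that $F(W)\le z$ w.h.p.\ implies $F(Y)\le z'$ w.h.p.

\emph{From $W$ to $Y'$.} The likelihood ratio of $Y'$ with respect to $W$ has second moment
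\[
\E\exp\big(\lambda^2n\ip{\sigma^1}{\sigma^2}^2/2\big)\le(1-\lambda^2)^{-1/2},
\]
where $\sigma^1,\sigma^2$ are independent and uniform (see \cite{PWBM}). By Cauchy--Schwarz, $F(Y')\le z$ w.h.p.

\emph{From $Y'$ to $Y$.} Condition on $\sigma$, and delete the diagonal of $Y'$, which changes $F$ by $o(1)$. In the definition of $F$, round the entries of $V$ and $m$ to a grid of mesh $\delta$. By \eqref{eq:groth}, this changes $F$ by at most $C_R\delta$. Now $nF$ is a maximum of minima of affine functions of $(H_{ij})_{i<j}$. The coefficients are bounded, and both index sets have size at most $e^{C_{R,\delta}n}$.

Replace the maximum by $\xi^{-1}\log\sum e^{\xi(\cdot)}$ and each minimum by $-\xi^{-1}\log\sum e^{-\xi(\cdot)}$, and call the result $n\tilde F$. This changes $F$ by at most $2C_{R,\delta}/\xi$. For fixed $\xi$, the first three derivatives of $\tilde F$ in any one entry are $O(1/n)$. The same holds for $\psi(\tilde F)$ whenever $\psi$ has three bounded derivatives.

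Given $\sigma$, each of $Y$ and $Y'$ has independent entries above the diagonal. In both, the entries have mean $\lambda\sigma_i\sigma_j/n$, variance $(1+o(1))/n$, and third absolute central moment $o(1/n)$. Exchanging the entries one at a time and expanding to third order gives
\[
|\E\psi(\tilde F(Y))-\E\psi(\tilde F(Y'))|\le n^2\cdot O(1/n)\cdot o(1/n)=o(1).
\]
Let $\psi$ rise from $0$ to $1$ on the middle third of $[z,z']$, and take $\delta$ small and then $\xi$ large. This gives $F(Y)\le z'$ w.h.p.
\end{proof}

\end{document}
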